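# Rényi's correlation from neighbouring ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bickel (2022) showed that statistics which, like Chatterjee's, compare the scores of adjacent observations have no local power. He expected estimates of Rényi's maximal correlation $R$ to share this defect, and to need smoothness as well. We let the data choose the scores, which turns such a statistic into an eigenvalue. For all summable weights on the rank lags, and all laws of finite mean square contingency, its limit is an explicit function of $R$. The limit determines $R$ on the whole of $[0,1]$ if and only if two independent random walks driven by the weights share on average at most two sites. This follows from a strong convergence theorem for the two rank orders. At the edge of summability we obtain a coefficient with no tuning parameter which converges to $R$ for every law with continuous margins, and has power against alternatives at distance $n^{-1/2}$.

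## 1 Introduction

Chatterjee (2021) discovered that dependence of arbitrary form can be measured by comparing neighbours. Let $(X_i,Y_i)$, $i\le n$, be a sample from a law with continuous margins, and let $r_i$ be the rank of the $Y$ paired with the $i$th smallest $X$. His coefficient

$$\hat C_n=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{i+1}-r_i|$$

needs neither smoothness nor a bandwidth. Its limit is 0 exactly under independence, and 1 exactly when $Y$ is a function of $X$. An older parameter of the same kind is the maximal correlation of Rényi (1959), $R=\sup_{g,h}\operatorname{corr}(g(X),h(Y))$. It satisfies:

A) $0\le R\le1$.

B) $R=0$ exactly under independence.

C\*) $R=1$ whenever $g(X)=h(Y)$ a.s. with $g(X)$ nonconstant, in particular when either variable is a function of the other.

Shi, Drton and Han (2022) and Cao and Bickel (2020) found that $\hat C_n$ has no local power as a test of independence. Bickel (2022) extended this to a large family of statistics built from the pairs $(r_i,r_{i+1})$. He also remarked that estimates of $R$ need smoothness and have no local power. To get both power and the right extreme values, he proposed switching between two different statistics.

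We ask how far neighbouring ranks can go if the scores are fitted, as they are in the definition of $R$. There are three regimes.

1. If only nearby ranks are compared, the limit cannot tell independence from dependence of strength up to a positive threshold. For adjacent ranks the threshold is $R=(\sqrt3-1)/2$.
2. The threshold can be removed without letting the weights depend on $n$. Theorem 2.1 gives a necessary and sufficient condition. Under it, one quadratic form consistently estimates $R$ and all the other canonical correlations, however small. The copula density need only be square integrable.
3. At the edge of summability, one eigenvalue is consistent for $R$ under every law with continuous margins. Near independence it is equivalent to the absolute value of a linear rank statistic, so it has local power (Theorem 3.1).

The first two statements come from Theorem 2.2. It gives the limiting extreme eigenvalues of every self adjoint polynomial in the two maps "next larger $X$" and "next larger $Y$".

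Classical consistency results for estimates of $R$ and its canonical functions use a smoother, sieve or penalty tuned to $n$: see Breiman and Friedman (1985), Dauxois and Nkiet (1998), and Fukumizu, Bach and Gretton (2007). Growing neighbourhoods or bandwidths also underlie the improvements of $\hat C_n$ by Lin and Han (2023), Azadkia and Dette (2026) and Ngou et al. (2026).

Under independence, Theorem 2.2 is a version of the theorems of Friedman (2008) and Bordenave and Collins (2019). Outlying eigenvalues above a threshold are familiar in block models (Bordenave, Lelarge and Massoulié 2018). The closest work is the preprint arXiv:2612.17118, which proves strong convergence for a degree regular block model with finitely many colours. Our Lemma 2.2 is of that kind, and likewise uses the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024). The new step is the passage to an arbitrary square integrable density. Approximating the density changes a positive fraction of the edges, which is not a small perturbation in operator norm.

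Section 2 treats summable weights and Section 3 the borderline case. The lemmas are proved in the appendices.

## 2 Rank statistics with fitted scores

### 2.1 Definitions

Let $U=F_1(X)$ and $V=F_2(Y)$, where $F_1,F_2$ are the marginal cdfs. For vectors of length $n$, put $\langle x,y\rangle=n^{-1}\sum\bar x_iy_i$, and normalize $\|x\|_p$ in the same way. "Whp" means with probability tending to one.

Let $i\cdot a$ be the index of the observation with the next larger $X$, the largest being followed by the smallest. Define $i\cdot b$ similarly from $Y$. Fix weights $\omega_j\ge0$ with $0<\sum_{j\ge1}\omega_j<\infty$, and set

$$D_n(x)=\sum_{j\ge1}\frac{\omega_j}{n}\sum_{i=1}^n\Big(|x_{i\cdot a^j}-x_i|^2+|x_{i\cdot b^j}-x_i|^2\Big).$$

Let $\hat\mu_{n,1}\le\hat\mu_{n,2}\le\cdots$ be the eigenvalues of this form on $\mathbf 1^\perp$. They are rank statistics, and

$$\hat\mu_{n,1}=\min\{D_n(x):x\perp\mathbf 1,\ \|x\|_2=1\}.$$

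Think of $x_i$ as a score attached to the rank of $Y_i$. If only $\omega_1$ is nonzero, the first half of $D_n$ is, up to an affine change and an end term, the score correlation of Bickel (2022, Section 3.4). The second half is the roughness of the scores.

In this section we assume:

**(I)** $(U,V)$ has a density $c\in L_2[0,1]^2$.

Conditional expectation is then a Hilbert–Schmidt operator. So there are canonical correlations $R=\rho_1\ge\rho_2\ge\cdots\to0$, and centred orthonormal sequences $\phi_j(U)$ and $\psi_j(V)$, with

$$E(\psi_j\mid U)=\rho_j\phi_j,\qquad E(\phi_j\mid V)=\rho_j\psi_j .$$

### 2.2 The limit

Let $\ell(\theta)=\sum_j\omega_j(2-2\cos j\theta)$, and write $\int$ for the average over $[-\pi,\pi]$. Define

$$G(t)=\int\frac1{\ell+t},\qquad z(t)=\frac1{G(t)}-2t,\qquad \mu(\rho)=\sup\Big\{z(t):t>0,\ tG(t)\ge\frac{\rho}{1+\rho}\Big\}.$$

**Theorem 2.1.**

*(i) Under (I), $\hat\mu_{n,j}\to\mu(\rho_j)$ in probability for every $j$. In particular $\hat\mu_{n,1}\to\mu(R)$.*

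*(ii) The function $\mu$ is continuous and $\mu(1)=0$. For some $\rho_*\in[0,1)$ it is constant on $[0,\rho_*]$ and strictly decreasing on $[\rho_*,1]$.*

*(iii) $\rho_*=0$ if and only if*

$$\int\ell^{-2}\le2\Big(\int\ell^{-1}\Big)^2<\infty. \tag{2.1}$$

Thus, under (2.1), $\mu^{-1}(\min\{\hat\mu_{n,j},\mu(0)\})$ is consistent for $\rho_j$ under every law satisfying (I). If (2.1) fails, all such laws with $R\le\rho_*$ give the same limits as independence.

**Examples.**

1) For adjacent ranks, $\ell=2-2\cos\theta$ and $G(t)=(t^2+4t)^{-1/2}$. Then $\rho_*=(\sqrt3-1)/2$, and

$$\mu(R)=4-2\sqrt3\quad(R\le\rho_*),\qquad \mu(R)=\frac{4R(1-R)}{1+2R}\quad(R\ge\rho_*).$$

2) If $\sum j^{1/2}\omega_j<\infty$, then $\ell(\theta)=O(|\theta|^{1/2})$ and (2.1) fails.

3) For $0<\gamma<1$, the function $\ell=|\theta/\pi|^\gamma$ corresponds to positive weights of order $j^{-1-\gamma}$. Here (2.1) reads $(1-\gamma)^2\le2(1-2\gamma)$. The threshold therefore vanishes exactly when $\gamma\le\sqrt2-1$, and then $\mu(0)=1-\gamma$.

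**Remarks.**

1) Consider the walk on $\mathbb Z$ whose steps $\pm j$ have probabilities proportional to $\omega_j$. It is transient exactly when $\int\ell^{-1}<\infty$, and it then visits $j$ with probability $\int e^{ij\theta}\ell^{-1}/\int\ell^{-1}$. By Parseval's identity, (2.1) says that two independent such walks from 0 have on average at most two sites in common. Related changes of regime occur for random walks on free products (Cartwright 1988) and deformed Wigner matrices (Lee and Schnelli 2016).

2) Some assumption like (I) is needed, whatever the weights. Let $V=U$ with probability $1/2$, and let $V$ be independent of $U$ otherwise, so that $R=1/2$. Cut $[0,1]$ into $n$ equal intervals and fix $k$. The number of intervals containing $k$ diagonal points and no other coordinate has mean of order $n$. Its variance is $O(n)$ by the Efron–Stein inequality. So whp some $k$ observations are consecutive in both orders. Their indicator has $D_n(x)\le4\|x\|_2^2\sum_j\omega_j\min(j/k,1)$. Hence $\hat\mu_{n,1}\to0\ne\mu(1/2)$.

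### 2.3 Operators associated with the two orders

Let $\mathbb F$ be the free group on $a,b$, with identity $e$ and regular representation $\mathrm{reg}$. Words are reduced, and a syllable is a maximal power of one generator. Reading words from left to right gives an action $i\mapsto i\cdot w$ and a unitary representation

$$(\hat\Pi_n(w)x)_i=x_{i\cdot w}.$$

A polynomial is a finite complex combination $f=\sum f(w)w$. It is self adjoint if $f(w^{-1})=\overline{f(w)}$. For a representation $\Pi$, put $\Pi(f)=\sum f(w)\Pi(w)$.

The limits of $\hat\Pi_n$ are deformations of the regular representation, of the type introduced by Pytlik and Szwarc (1986). For $0\le\rho\le1$, take two orthonormal bases of $\mathbb C^2$,

$$\xi_a=(1,0),\quad\xi_a'=(0,1),\qquad\xi_b=(\rho,\sqrt{1-\rho^2}),\quad\xi_b'=(-\sqrt{1-\rho^2},\rho).$$

Let $\mathcal H=\mathbb C^2\oplus\ell_2(\mathbb F\setminus\{e\})$. For $s\in\{a,b\}$, identify the orthocomplement of $\xi_s$ in $\mathcal H$ with $\ell_2(\mathbb F)$ by reading $\xi_s'$ as $\delta_e$. Let $\Pi_\rho(s)$ fix $\xi_s$ and act on its orthocomplement by $\delta_g\mapsto\delta_{sg}$.

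This defines a unitary representation $\Pi_\rho$, and $\Pi_\rho(w)$ is norm continuous in $\rho$. Note that $\Pi_1$ is the direct sum of the trivial and the regular representations.

For a bounded self adjoint operator $A$, let

$$\lambda_j(A)=\sup_{\dim W=j}\ \min_{x\in W,\ \|x\|=1}\langle x,Ax\rangle .$$

**Theorem 2.2.** *Assume (I). For every self adjoint polynomial $f$ and every $j$,*

$$\lambda_j\big(\hat\Pi_n(f)|_{\mathbf 1^\perp}\big)\longrightarrow\Lambda_j:=\lambda_j\Big(\bigoplus_{i\ge1}\Pi_{\rho_i}(f)\Big)\quad\text{in probability.}$$

*Consequently $\|\hat\Pi_n(f)|_{\mathbf 1^\perp}\|\to\sup_i\|\Pi_{\rho_i}(f)\|$ in probability for every polynomial $f$.*

We first deduce Theorem 2.1. Let $p_s$ be the projection of $\mathbb C^2$ on $\xi_s$.

**Proof of Theorem 2.1.** Put $\kappa(t)=G(t)^{-2}\int(\ell+t)^{-2}-1$. Then $z'=\kappa-1$ and $\kappa(\infty)=0$, while $\kappa'<0$ by the Cauchy–Schwarz inequality. Let $t_*=\inf\{t>0:\kappa(t)<1\}$. Then $z$ increases up to $t_*$ and strictly decreases afterwards.

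Since $\ell>0$ a.e., $tG(t)$ increases strictly from 0 to 1. Let $t_\rho$ solve $tG(t)=\rho/(1+\rho)$, with $t_0=0$. Then

$$\mu(\rho)=z(\max\{t_\rho,t_*\}),$$

where $z(0)$ means $z(0+)$. The function $z=(1-2tG)/G$ is positive on $(0,t_1)$ and zero at $t_1$, so $t_*<t_1$. This proves (ii), with $t_{\rho_*}=t_*$.

Next, $\rho_*=0$ exactly when $\kappa(0+)\le1$. If $\int\ell^{-1}<\infty$, this is (2.1) by monotone convergence. If $\int\ell^{-1}=\infty$, use

$$G(t)\le\epsilon^{-1}+\Big(\int1(\ell<\epsilon)\Big)^{1/2}\Big(\int(\ell+t)^{-2}\Big)^{1/2}.$$

Letting $t\to0$ and then $\epsilon\to0$ gives $\kappa(0+)=\infty$. This proves (iii).

For (i), $D_n$ is the quadratic form of $\hat\Pi_n(f)$ with $f=\sum\omega_j(4e-a^j-a^{-j}-b^j-b^{-j})$. The series converges in norm, uniformly over unitary representations, so Theorem 2.2 applies to $-f$. By the min-max principle it suffices to show that

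$$\inf\operatorname{spec}\Pi_\rho(f)=\mu(\rho),\qquad\Pi_\rho(f)\ge\mu(0)\ \text{on a subspace of codimension one.}\tag{2.2}$$

Under $\Pi_\rho(s)$, the space $\mathcal H$ splits into $\mathbb C\xi_s$ and copies of $\ell_2(\mathbb Z)$. There is one copy for each orbit $\{s^jg:j\in\mathbb Z\}$, whose root $g$ does not begin with $s^{\pm1}$. On each copy the $s$-half of $f$ is the Fourier multiplier $\ell$. The Cauchy–Schwarz inequality gives

$$\ell+t\ge G(t)^{-1}\,\delta_g\otimes\delta_g .$$

Every $g\ne e$ is a root for exactly one of the two generators. Adding over all orbits of both generators, we get

$$\Pi_\rho(f)-z(t)\ge\Theta_t\oplus0,\qquad\Theta_t=t(p_a+p_b)+G(t)^{-1}(1-p_a-p_b).$$

The eigenvalues of $p_a+p_b$ are $1\pm\rho$. Those of $\Theta_t$ are therefore $\{(1\pm\rho)tG\mp\rho\}/G$. Let $x$ be a unit eigenvector of $p_a+p_b$ for $1+\rho$. Then $\Theta_t\ge0$ when $t\ge t_\rho$, and $\Theta_t\ge0$ on $x^\perp$ for all $t$. This gives both lower bounds in (2.2).

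For the upper bound, take $t>t_*$ and $F(j)=G(t)^{-1}\int e^{ij\theta}(\ell+t)^{-1}$. Then $\sum_{j\ne0}F(j)^2=\kappa(t)<1$. Define $\zeta\in\mathcal H$ to have component $x$ in $\mathbb C^2$ and

$$\zeta(s^jg)=F(j)\zeta(g)$$

on each orbit with root $g$, where $\zeta(e)$ is read as $\langle\xi_s',x\rangle$. On each orbit $\zeta$ is a multiple of $(\ell+t)^{-1}\delta_g$. Hence

$$(\Pi_\rho(f)-z(t))\zeta=\Theta_tx,\qquad\|\zeta\|^2=1+(1-\rho)\frac{\kappa(t)}{1-\kappa(t)}.$$

If $t_\rho>t_*$, the choice $t=t_\rho$ gives an eigenvector with eigenvalue $\mu(\rho)$. If $t_*>0$ and $t_\rho\le t_*$, then $\rho<1$. As $t\downarrow t_*$ we have $\|\zeta\|\to\infty$ with $\Theta_tx$ bounded, so $z(t_*)$ is in the spectrum. The remaining case $\rho=t_*=0$ follows by continuity in $\rho$. ∎

### 2.4 Proof of Theorem 2.2

After adding a multiple of $e$ and rescaling, we may assume that $\sum|f(w)|\le1$ and that $f$ is positive in every unitary representation. Let $D$ bound the lengths of its words, and put $\beta=\|\mathrm{reg}(f)\|$.

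By translation invariance, $\beta$ is the top of the essential spectrum of $\mathrm{reg}(f)$. Each $\Pi_\rho(f)$ is a finite rank perturbation of $\Pi_1(f)$. So its spectrum above $\beta$ is discrete, and $\lambda_j(\Pi_\rho(f))\ge\beta$ for all $j$.

Let $p_w$ be the product obtained from $w$ by replacing each syllable $s^j$ by $p_s$. Let $\|w\|$ be the number of changes of generator in going once around the cyclic reduction of $w$. We use $0^0=1$.

**Lemma 2.1.** *The vectors $\Pi_\rho(w)x$, with $w\in\mathbb F$ and $x\in\mathbb C^2$, span a dense subspace of $\mathcal H$. The compression of $\Pi_\rho(w)$ to $\mathbb C^2$ is $p_w$. Moreover*

$$\operatorname{Tr}(\Pi_\rho(w)-\Pi_1(w))=\rho^{\|w\|}-1 .$$

We compare the sample with a *block model*. Let $K\ge2$, and let $(m_{kl})$ be a $K\times K$ matrix of positive integers with all row and column sums equal to $M$. Let $1=\sigma_0>\sigma_1\ge\cdots\ge\sigma_{K-1}$ be the singular values of $(m_{kl}/M)$.

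Take $Nm_{kl}$ points of each colour $(k,l)$. Let $a$ act by a uniform permutation preserving the first colour, and $b$ by an independent uniform permutation preserving the second. Call the resulting representation $\Pi_N'$, and put $A_N=\Pi'_N(f)|_{\mathbf 1^\perp}$.

**Lemma 2.2.** *If $h\in C^\infty(\mathbb R)$ vanishes near $[-\beta,\beta]$, then*

$$E\operatorname{Tr}h(A_N)\to\sum_{i=1}^{K-1}\operatorname{Tr}h(\Pi_{\sigma_i}(f)).$$

**Lemma 2.3.** *Assume (I). For every $\epsilon>0$ there is $\delta>0$ such that whp every $x$ with at most $\delta n$ nonzero entries satisfies $\langle x,\hat\Pi_n(f)x\rangle\le(\beta+\epsilon)\|x\|_2^2$.*

*Step 1: coupling.* Given $\eta>0$, choose a dyadic $K$ and a matrix $(m_{kl})$ such that $\|c-c'\|_2\le\eta$. Here $c'$ equals $Km_{kl}/M$ on cell $(k,l)$ of the $K\times K$ grid. This is possible because positive rational matrices are dense among the doubly stochastic ones. Then $|\sigma_i-\rho_i|\le\eta$ for $1\le i<K$. Put $N=\lfloor n/(KM)\rfloor$.

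We modify the sample as follows.

1. Discard the observations after the first $NKM$.
2. Couple the rest maximally with a sample from $c'$. Whp this moves at most $\eta n$ points.
3. Move $O_p(\sqrt n)$ further points, selected using only their cells and indices, to uniform positions in other cells, so that the counts become $Nm_{kl}$. Given the cells, the orders within the $2K$ strips are now independent and uniform.
4. Cut each of these $2K$ ordered lists of indices before every record, and close the pieces into cycles. This is Foata's bijection, so it gives uniform permutations. It changes $O_p(\log n)$ successors.

The outcome is the block model, with cells as colours. Moving one point changes at most three successors in each order. So for each word $w$, whp,

$$|\langle x,\hat\Pi_n(w)y\rangle-\langle x,\Pi_N'(w)y\rangle|\le C_w\,\eta\,\|x\|_\infty\|y\|_\infty\quad\text{for all }x,y.\tag{2.3}$$

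The discarded coordinates are omitted in the second term, and $C_w$ depends only on $w$.

*Step 2: lower bound.* Let $E_w$ be defined like $p_w$, with $E(\cdot\mid U)$ and $E(\cdot\mid V)$ in place of $p_a$ and $p_b$. For $g\in L_2(U,V)$, write $g_n=(g(U_i,V_i))_{i\le n}$. We claim that, for $g,g'\in L_2(U,V)$,

$$\langle g_n,\hat\Pi_n(w)g_n'\rangle\to\langle g,E_wg'\rangle\quad\text{in probability.}\tag{2.4}$$

Consider first the block model and functions of the colour. Follow $w$ from two independent uniform starting points, revealing the permutations as needed. Up to an error $O(1/N)$ in total variation, no point is met twice and each new point is uniform in the required strip. The colours thus follow two independent Markov chains whose transitions are the conditional expectations under $c'$. This gives the limiting mean in (2.4) and a variance $O(1/N)$.

For the sample and dyadic step functions $g,g'$, apply (2.3) and let $\eta\to0$. The right side of (2.4) changes by $O(\eta)$ when $c$ is replaced by $c'$, since both have uniform margins. General $g,g'$ follow by approximation in $L_2$.

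If $\rho_i<1$, identify $\phi_i,\psi_i$ with $\xi_a,\xi_b$. The two conditional expectations then act as $p_a,p_b$, and the planes for different $i$ are orthogonal. By (2.4) and Lemma 2.1, the inner products among the vectors $\hat\Pi_n(w)\phi_{i,n}$ and $\hat\Pi_n(w)\psi_{i,n}$ converge to those of their counterparts in $\bigoplus\Pi_{\rho_i}$. Their inner products with $\mathbf 1$ tend to zero.

If $\rho_i=1$, we obtain only the trivial summand of $\Pi_1$. The missing regular summand does not affect $\Lambda_j$, because some other $\rho_i$ is less than 1. Density and the min-max principle now give

$$\lambda_j(\hat\Pi_n(f)|_{\mathbf 1^\perp})\ge\Lambda_j-o_p(1).$$

In the same way, $\lambda_j(A_N)\ge\Lambda_j'-o_p(1)$, where $\Lambda_j'=\lambda_j\big(\bigoplus_{i=1}^{K-1}\Pi_{\sigma_i}(f)\big)$.

*Step 3: upper bound in the block model.* Let $h$ be smooth, zero up to $\beta+\epsilon$, and strictly increasing afterwards. Only finitely many $h(\Lambda'_k)$ are nonzero. Lemma 2.2 says that

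$$E\sum_k\{h(\lambda_k(A_N))-h(\Lambda_k')\}\to0.$$

By Step 2 the expected sum of the negative parts tends to zero, and hence so does that of the positive parts. As $\epsilon$ is arbitrary, $\lambda_j(A_N)\le\Lambda_j'+o_p(1)$.

*Step 4: upper bound for the sample.* Fix $\epsilon$ and work on the event of Lemma 2.3. Let $x$ be a unit eigenvector of $\hat\Pi_n(f)$ with eigenvalue at least $\beta+2\epsilon$. For $B\ge\delta^{-1/2}$, put $y=x\,1(|x|>B)$. Let $p(B)\le\delta$ be the fraction of nonzero entries of $y$. Then

$$(\beta+2\epsilon)\|y\|_2^2\le\langle y,\hat\Pi_n(f)x\rangle\le(\beta+\epsilon)\|y\|_2^2+B\|y\|_1,$$

so $\epsilon\|y\|_2\le B\,p(B)^{1/2}$.

With $B_k=2^k\delta^{-1/2}$ we have $\sum_{k\ge1}B_k^2p(B_k)\le2$. One of the first $J$ terms is therefore at most $2/J$, and

$$\|x\,1(|x|>B_J)\|_2\le\epsilon^{-1}(2/J)^{1/2}.$$

The level $B_J$ does not depend on $\eta$.

Suppose $\lambda_j(\hat\Pi_n(f)|_{\mathbf 1^\perp})\ge\Lambda_j+2\epsilon$. Truncate the first $j$ eigenvectors at $B_J$, drop the discarded coordinates, and centre them. Using these as test vectors in (2.3) gives

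$$\lambda_j(A_N)\ge\Lambda_j+2\epsilon-C(\epsilon^{-1}J^{-1/2}+\eta B_J^2)-o(1),$$

where $C$ depends only on $j$ and $f$.

Choose $J$, and then $\eta$, so that the subtracted term is below $\epsilon/2$. By continuity of $\Pi_\rho(f)$ in $\rho$, we can also arrange that $\Lambda_j'\le\Lambda_j+\epsilon/2$. Step 3 then shows that our supposition has probability tending to zero.

This proves the first assertion of the theorem. The second follows by applying it to $f^*f$. ∎

## 3 Consistency and local power from one statistic

### 3.1 Definitions

Let $\gamma\to0$ in Example 3. After an affine change $\ell$ becomes $\log|\theta|$, and the weights become of order $1/j$. We use this penalty with cosines, which avoids joining the largest rank to the smallest. For $1\le k<n$, let

$$e_k^X(i)=\sqrt2\cos\big(\pi k(\operatorname{rank}X_i-\tfrac12)/n\big),$$

and define $e_k^Y$ similarly. Each family is an orthonormal basis of $\mathbf 1^\perp$. Put $L=(n-1)^{-1}\sum_{k<n}\log k=\log n-1+o(1)$, and

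$$\hat R_n=1-\frac1L\ \min_{x\perp\mathbf 1,\ \|x\|_2=1}\ \sum_{k=1}^{n-1}\log k\,\big(\langle x,e_k^X\rangle^2+\langle x,e_k^Y\rangle^2\big).$$

Let $\hat\tau_n=\langle e_1^X,e_1^Y\rangle$. Up to normalization and a negligible term, this is the first Fourier component $\hat T_{11}$ of the Blum–Kiefer–Rosenblatt statistic in Bickel (2022).

**Theorem 3.1.**

*(i) For every law with continuous margins, $\hat R_n\to R$ almost surely.*

*(ii) There are constants $c_n\to0$ such that, under independence,*

$$\hat R_n=c_n+|\hat\tau_n|+o_p(n^{-1/2}).$$

Under independence, Hájek's projection gives $\hat\tau_n=n^{-1}\sum2\cos(\pi U_i)\cos(\pi V_i)+o_p(n^{-1/2})$. Consider a family which is differentiable in quadratic mean at an independent law, with score $\dot l_0$. By Le Cam's third lemma, at the parameter $t/\sqrt n$,

$$\sqrt n(\hat R_n-c_n)\xrightarrow{d}\big|Z+t\,E_0[2\cos(\pi U)\cos(\pi V)\,\dot l_0]\big|,\qquad Z\sim N(0,1).$$

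The test which rejects for large $\hat R_n$ is distribution free, so it can be calibrated without knowing $c_n$. It is consistent against every dependent law with continuous margins. It has local power whenever the expectation above is nonzero. For the score $(2U-1)(2V-1)$, where Spearman's test is optimal, its Pitman efficiency is $(96/\pi^4)^2\approx0.97$.

### 3.2 Consistency

Put $s_k=1-(\log k)/L$, so that $\sum_ks_k=0$. Let $S_X=\sum_ks_k\,e_k^X\otimes e_k^X$, and define $S_Y$ similarly. For large $n$,

$$1+\hat R_n=\hat\lambda:=\lambda_1(S_X+S_Y).$$

Let $P_{X,k}$ project on the span of $e_1^X,\dots,e_k^X$. Put $k_0=\lfloor nL^{-150}\rfloor$, $P_X=P_{X,k_0}$ and $\delta_n=(\log L)/L$, and use the same notation for $Y$. Then $|s_k|\le C\delta_n$ for $k>k_0$. In this section $C$ denotes absolute constants, and the exponents are not optimized.

**Lemma 3.1.** *For large $n$, with probability at least $1-n^{-9}$, we have $\|P_XP_Y\|\le R+L^{-40}$. Under independence the event can be taken to include, for all $k<n$,*

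$$\|P_X(P_{Y,k}-k/n)P_X\|\le L^{-40},\qquad\|P_Y(P_{X,k}-k/n)P_Y\|\le L^{-40}.$$

**Proof of Theorem 3.1(i).** Nonzero orthogonal projections satisfy $\|P+Q\|=1+\|PQ\|$. For fixed $k$ and large $n$,

$$s_kP_{X,k}-C\delta_n\le S_X\le P_X+C\delta_n,$$

and similarly for $Y$. The upper bound, Lemma 3.1 and the Borel–Cantelli lemma give $\limsup\hat R_n\le R$.

The lower bound gives $\hat R_n\ge\|P_{X,k}P_{Y,k}\|-o(1)$. By the Glivenko–Cantelli theorem and the strong law, this norm converges a.s. to the largest correlation between cosine polynomials of degree $k$ in $U$ and in $V$. That correlation increases to $R$ with $k$. ∎

### 3.3 Local behaviour

**Proof of Theorem 3.1(ii).** Let $\mathcal G$ be the event on which all the inequalities of Lemma 3.1 hold, with $R=0$. It depends only on the ranks. It is invariant under exchanging $X$ and $Y$, and under reversing either order. Write

$$e^X=e_1^X,\qquad T_X=S_X-e^X\otimes e^X,\qquad z_0=1-\frac1{2L},$$

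and define $e^Y,T_Y$ similarly.

*Step 1: the resolvent.* We claim that on $\mathcal G$, for $z\in[z_0,3]$, the inverse $Q_z=(z-T_X-T_Y)^{-1}$ exists and

$$\|Q_ze^X-e^X/z\|_4+\|Q_ze^Y-e^Y/z\|_4\le CL^{-1/5}.\tag{3.1}$$

In this step operator norms are taken on $\ell_4$. We use M. Riesz's inequality for cyclic groups: projections on intervals of frequencies are bounded on $\ell_4$, uniformly in the interval and the order of the group (see Zygmund 2002, Chapters VII and X). By even reflection, $\|P_{X,k}\|\le C$. Setting $b_n=0$, we have

$$\sum_kb_k\,e_k^X\otimes e_k^X=\sum_k(b_k-b_{k+1})P_{X,k},\tag{3.2}$$

so this operator has norm at most $C\sum|b_k-b_{k+1}|$. The projections have norm $O(L)$ on $\ell_\infty$. By Riesz–Thorin interpolation, the operators in Lemma 3.1 and their transposes have norm at most $CL^{-18}$ on $\ell_4$.

Let $B_X=T_X(z-T_X)^{-1}$. Its multipliers are $b_1=0$ and $b_k=s_k/(z-s_k)$ for $k\ge2$. The latter are monotone, and $z-s_2\ge(\log2-\frac12)/L$. Split $B_X$ into its low and high frequency parts,

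$$B_X=F_X+H_X,\qquad F_X=P_XB_XP_X.$$

By (3.2), $\|F_X\|\le CL$ and $\|H_X\|\le C\delta_n$.

For $k>k_0$ we have $b_k=s_k/z+O(\delta_n^2)$. Since $\sum s_k=0$, it follows that $n^{-1}\sum_{k>k_0}b_k=O(\delta_n^2)$. Using (3.2) again,

$$\|P_XH_YP_X\|\le C\delta_n^2,\qquad\|P_XP_Y\|\le C\delta_n^2.$$

The same bounds hold with $X$ and $Y$ exchanged.

Expand an alternating product of $q$ factors $B_X,B_Y$ into $2^q$ terms, and consider a term with $u$ factors $F$. For large $n$, each $F$ costs at most $L^{1.1}$ and each $H$ at most $L^{-0.9}$. A string of $j\ge0$ factors $H$ between two projections costs at most $L^{-0.9\max(j,2)}$. The term is thus bounded by $L$ to the power

$$1.1u-0.9\max(2u-2,\,q-u)\le1.35-0.225q.$$

Here we bounded the maximum below by the average with weights $3/4$ and $1/4$. So the whole product has norm at most $L^{2-q/5}$.

If the product ends in $B_Y$ and is applied to $e^X=P_Xe^X$, then $2u-2$ improves to $2u$. The resulting vector has norm at most $CL^{-q/5}$. If the product ends in $B_X$, it annihilates $e^X$. Finally,

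$$z(z-T_X-T_Y)=(z-T_X)(1-B_XB_Y)(z-T_Y).$$

Hence $Q_z$ exists, and $zQ_z$ is the sum of all alternating products, including the empty one. This proves (3.1). It also shows that $T_X+T_Y<z_0$.

*Step 2: reduction to two dimensions.* Let $M(z)$ be the $2\times2$ matrix with entries $\langle e^A,Q_ze^B\rangle$, for $A,B\in\{X,Y\}$. On $\mathcal G$, (3.2) and Lemma 3.1 give

$$\hat\lambda\ge1+\langle e^X,S_Ye^X\rangle\ge1-CL^{-40}>z_0.$$

Also $\hat\lambda\le1+C\delta_n$. For $z\in[z_0,3]$, the inequality $S_X+S_Y\le z$ is equivalent to $M(z)\le I$. Therefore $\lambda_1(M(\hat\lambda))=1$.

The entries of $M'(z)$ are $-\langle Q_ze^A,Q_ze^B\rangle$, and $|\hat\tau_n|\le L^{-40}$ on $\mathcal G$. So (3.1) gives $M'(z)=-I+o(1)$, uniformly for $z_0\le z\le1+C\delta_n$. Let $z_n$ be a median of $\hat\lambda$, which lies in this range. On $\mathcal G$,

$$\lambda_1(M(z_n))-1=(\hat\lambda-z_n)(1+o(1)).\tag{3.3}$$

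*Step 3: concentration.* Take $z=z_n$. Let $\Delta_{AB}=M_{AB}(z)-\langle e^A,e^B\rangle/z$ on $\mathcal G$, and $\Delta_{AB}=0$ otherwise. Label the observations by their $X$ ranks.

Let $\varsigma$ exchange the $Y$ ranks of two independent uniform indices $i,j$. A superscript $\varsigma$ denotes a quantity after the exchange. Random transpositions have spectral gap $2/n$ (Diaconis and Shahshahani 1981), so

$$\operatorname{Var}\Delta_{AB}\le\tfrac n4E(\Delta_{AB}^\varsigma-\Delta_{AB})^2.$$

Put $u=Q_ze^X$, $v=Q_ze^Y$ and $\nabla y=y_i-y_j$. We have $T_Y^\varsigma-T_Y=T_Y^\varsigma(1-\varsigma)-(1-\varsigma)T_Y$. If $\mathcal G$ holds before and after the exchange, the resolvent identity gives

$$n(\Delta_{XX}^\varsigma-\Delta_{XX})=\nabla(T_Yu)^\varsigma\,\nabla u-\nabla u^\varsigma\,\nabla(T_Yu),$$

$$n(\Delta_{XY}^\varsigma-\Delta_{XY})=\nabla(T_Yu)^\varsigma\,\nabla v-\nabla u^\varsigma\,\nabla(T_Yv)-\nabla(u^\varsigma-e^X/z)\,\nabla e^Y.$$

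By Step 1, $T_Y$ is bounded on $\ell_4$ and $\|T_Ye^X\|_4\le C\delta_n$. Also $T_Ye^Y=0$. So by (3.1), in each product one vector has $\ell_4$ norm at most $C$ and the other at most $CL^{-1/5}$.

The pair $(i,j)$ is independent of the ranks before the exchange, and also of the ranks after it. For a fixed vector $y$, $E(\nabla y)^4\le16\|y\|_4^4$. The Cauchy–Schwarz inequality now gives

$$\operatorname{Var}\Delta_{AB}\le CL^{-2/5}n^{-1}+Cn^{-8}=o(1/n),$$

the entry $YY$ following by symmetry.

Reversing the $Y$ order preserves $Q_z$ and changes the sign of $e^Y$, so $E\Delta_{XY}=0$. Exchanging $X$ and $Y$ shows that $E\Delta_{XX}=E\Delta_{YY}$. Hence, for some constants $d_n$,

$$\lambda_1(M(z_n))-1=d_n+|\hat\tau_n|/z_n+o_p(n^{-1/2}).$$

Now $\hat\tau_n=O_p(n^{-1/2})$ and $z_n$ is a median of $\hat\lambda$, so (3.3) forces $d_n=O(n^{-1/2})$. The assertion follows from (3.3), with $c_n=z_n-1+d_n$. ∎

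**Discussion.** One statistic can thus estimate $R$ without smoothness and have local power, with no switching rule. There are costs. The local power of $\hat R_n$ lies in one Fourier direction. Its convergence can be slow, since

$$1-\hat R_n\ge(1-|\hat\tau_n|)(\log2)/L.$$

Its extremal property is Rényi's C\*) and not Chatterjee's. We have not determined the null fluctuations, or the local power, of $\hat\mu_{n,1}$ under (2.1).

## Appendix A. Proof of Lemma 2.1

For $x\in\mathbb C^2$ and $j\ne0$,

$$\Pi_\rho(s^j)x=p_sx+\langle\xi_s',x\rangle\delta_{s^j}.$$

By induction on the number of syllables, $\Pi_\rho(w)x$ is $p_wx$ plus a combination of vectors $\delta_g$ with $g$ a nonempty prefix of $w$. Also $\delta_g=\Pi_\rho(g)\xi'_s$ when $g$ ends in $s^{\pm1}$. This proves the first two claims.

The difference $\Pi_\rho(w)-\Pi_1(w)$ has finite rank for every $w$. By cyclicity of the trace, its trace is the same for $w=gg'$ and $w=g'g$. We may therefore take $w\ne e$ cyclically reduced.

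For $g\ne e$ we have $\Pi_\rho(w)\delta_g=\delta_{wg}\perp\delta_g$, unless $w=w'g^{-1}$ without cancellation. In that case $\Pi_\rho(w)\delta_g\in\Pi_\rho(w')\mathbb C^2$. This too is orthogonal to $\delta_g$, because a cyclically reduced word cannot begin with $g$ and end with $g^{-1}$. So only $\mathbb C^2$ contributes to the trace, and $\operatorname{Tr}p_w=\rho^{\|w\|}$. ∎

## Appendix B. Proof of Lemma 2.2

The interpolation argument and the treatment of proper powers are adapted from Chen et al. (2024). The count of fixed points follows Nica (1994). Constants may depend on $f$, $K$ and $M$.

*Rationality.* A fixed point of a word $w$ of length at most $q$ traces a rooted connected graph $\Gamma$, with coloured vertices and edges labelled $a$ or $b$. Let $v_{kl}$ count its vertices of colour $(k,l)$. Let $u_1,\dots,u_{2K}$ count its $a$-edges in each first colour and its $b$-edges in each second colour. With falling factorials, for $N\ge q$,

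$$E\operatorname{fix}(w)=\sum_\Gamma\frac{\prod_{k,l}(Nm_{kl})_{v_{kl}}}{\prod_{i=1}^{2K}(NM)_{u_i}}.\tag{B.1}$$

The sum is over the finitely many admissible $\Gamma$. If $w\ne e$, each has at least as many edges as vertices.

Let $h$ be a real polynomial of degree at most $d$, where $d\ge1$, with $|h|\le1$ on $[-1,1]$. Put $q=Dd$. By (B.1),

$$N^{-1}E\operatorname{Tr}h(A_N)=\Psi(1/N),\qquad\Psi=P/Q,\qquad Q(x)=\prod_{j=1}^q(1-jx/M)^{2K},$$

where $P$ and $Q$ are polynomials of degree at most $q'=(2K+2)q$.

Let $N_0=2q'^2$ and $I=[0,1/N_0]$. On $I$ we have $\frac12\le Q\le1$. Markov's inequality gives $\|p'\|_I\le N_0^2\|p\|_I$ for polynomials $p$ of degree at most $q'$.

Every point of $I$ is within $1/(2N_0^2)$ of some $1/N$ with $N\ge N_0$, and $|P(1/N)|\le KM$. Therefore $\|P\|_I\le2KM$. It follows that $\|\Psi'\|_I\le Cd^4$ and $\|\Psi''\|_I\le Cd^8$. By Taylor's theorem,

$$|E\operatorname{Tr}h(A_N)-N\Psi(0)-\Psi'(0)|\le Cd^8/N.\tag{B.2}$$

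This also holds for $N<N_0$, where the left side is at most $Cd^4$.

*The two coefficients.* We have $\Psi(0)=KM\tau(h)$, where $\tau(h)=\langle\delta_e,h(\mathrm{reg}(f))\delta_e\rangle$.

For cyclically reduced $w\ne e$, all degrees in $\Gamma$ are at least 2. The terms of (B.1) which survive as $N\to\infty$ are therefore cycles. Apart from the colouring, there is one for each factorization $w=u^k$ with $k\ge1$. Summing over its colourings gives

$$\operatorname{Tr}E_u=\sum_{i=0}^{K-1}\sigma_i^{\|u\|},$$

where $E_u$ acts on functions of the colour. Both $E\operatorname{fix}(w)$ and the resulting sum over factorizations are invariant under conjugation.

Separate $k=1$ from $k\ge2$, and apply Lemma 2.1. With $\bar f=\sum f(w)$, we get

$$\Psi'(0)=\sum_{i=1}^{K-1}\Big\{h(\bar f)+\operatorname{Tr}\big[h(\Pi_{\sigma_i}(f))-h(\Pi_1(f))\big]\Big\}-K\tau(h)+\nu(h),\tag{B.3}$$

where

$$\nu(h)=\sum_{k\ge2}\sum_{u\ne e}h(f)(u^k)\operatorname{Tr}E_u.$$

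The operator in square brackets has rank $O(d)$ and norm at most 2. So its trace norm is $O(d)$, and (B.3) gives $|\nu(h)|\le Cd^4$.

The Chebyshev coefficients of a $C^p$ function are $O(d^{-p})$. We may therefore sum (B.2) and (B.3) over the Chebyshev series of any smooth $h$. In particular, $\nu$ extends to a distribution supported in $[-1,1]$.

If $h$ vanishes near $[-\beta,\beta]$, then $\tau(h)=0$ and $\operatorname{Tr}h(\Pi_1(f))=h(\bar f)$. It remains to show that $\nu(h)=0$.

*Proper powers.* A compactly supported distribution is supported in $[-\beta,\beta]$ if $\limsup_p|\nu(x^p)|^{1/p}\le\beta$ (Chen et al. 2024, Lemma 4.9). Since $\operatorname{Tr}E_u\le K$, it suffices to prove

$$\sum_{k\ge2}\sum_{u\ne e}|f^p(u^k)|\le Cp^5\beta^p.\tag{B.4}$$

Write $u=gvg^{-1}$ without cancellation, with $v$ cyclically reduced. Then $f^p(u^k)$ is the total weight of the $p$-step walks from $e$ to $gv^kg^{-1}$, a step $y\to yw$ having weight $f(w)$. Let $\mathcal B$ be the ball of radius $D$ about $e$. Since the Cayley graph is a tree, each walk visits $g\mathcal B$, $gv\mathcal B$, $gv^2\mathcal B$ and $gv^k\mathcal B$ at nondecreasing times.

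For $o\in\mathcal B$, let $\Phi_{t,o}(y)$ be the weight of the walks from $y$ which first meet $\mathcal B$ at time $t$, at the point $o$. This function is obtained from $\delta_o$ by $t$ convolutions of norm $\beta$, each followed by restriction to the complement of $\mathcal B$. Its $\ell_2$ norm is thus at most $\beta^t$.

Cutting at the successive hitting times gives

$$f^p(u^k)=\sum\Phi_{t_1,o_1}(g^{-1})\,\Phi_{t_2,o_2}(v^{-1}o_1)\,\Phi_{t_3,o_3}(v^{-1}o_2)\,\Phi_{t_4,o_4}(v^{2-k}o_3)\,f^{t_5}(o_4^{-1}g^{-1}).$$

The sum is over $o_1,\dots,o_4\in\mathcal B$ and $t_1+\dots+t_5=p$. Bound the fourth factor by $\beta^{t_4}$. Apply the Cauchy–Schwarz inequality in $g$ to the first and last factors, and in $v$ to the second and third. There are $O(p^4)$ choices of the times, and $k\le Dp$. This proves (B.4). ∎

## Appendix C. Proof of Lemma 2.3

Consider the multigraph on $\{1,\dots,n\}$ with edges $i\to i\cdot a$ and $i\to i\cdot b$.

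*Small sets span few edges.* Fix an integer $J\ge1$. We show that, for some $\delta_0\le1/2$, whp every set of $v\le\delta_0n$ vertices spans at most $(1+1/J)v$ edges.

If not, there is a connected subgraph with $v\le\delta_0n$ vertices and at least $v+k$ edges, where $k=\lfloor v/J\rfloor+1$. Its $a$-edges partition its vertices into runs of consecutive observations, singletons included. So do its $b$-edges. The total number of runs is at most $2v-(v+k)=v-k$.

Regard each axis as a circle, cut into $m=\lfloor n/100\rfloor$ equal cells. Form a graph on the $2m$ cells. Neighbouring cells on an axis are joined by a fixed edge. Each observation is a random edge between its two cells.

Let $W$ be the set of cells meeting the arcs spanned by the runs, and put $t=|W|$. The fixed edges divide $W$ into at most $v-k$ components, and the $v$ observations connect these. Take a spanning tree of $W$ using at most $v-k-1$ of the observations, and add one more of them. We obtain the following facts.

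1. $W$ is spanned by a connected graph $\mathcal U$ with exactly one cycle and at most $v$ random edges. The cycle contains a random edge, and hence at least two.
2. At least $k$ further observations have both their cells in $W$.
3. All but at most $2v$ cells of $W$ lie in gaps between consecutive observations, and so are empty.

Give the fixed edges weight 1, and a pair of cells $I,I'$ on different axes weight $nP(U\in I,V\in I')$. Let $\mathsf A$ be the symmetric matrix of all these weights, and $\mathsf A_1$ its part from the second kind. For large $n$, the row sums of $\mathsf A$ are at most 103, and $\|\mathsf A_1\|_{HS}^2\le2\cdot103^2\|c\|_2^2$.

The cycles of length $q$ with at least two random edges have total weight at most

$$\sum_{j=0}^{q-2}\operatorname{Tr}(\mathsf A_1\mathsf A^j\mathsf A_1\mathsf A^{q-2-j})\le2q\,103^q\|c\|_2^2.$$

The trees hanging from the cycle form an ordered forest on $t$ vertices, and there are at most $4^t$ such forests. So the expected number of graphs $\mathcal U$ on $t$ cells, with distinct observations assigned to their random edges, is at most $1000^t\|c\|_2^2$.

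Let $\vartheta(s)$ be the supremum of $\|c1_E\|_2$ over sets $E$ of area at most $s^2$. Then $\vartheta(0+)=0$. By the Cauchy–Schwarz inequality, an observation has both cells in $W$ with probability at most $t\vartheta(t/m)/(2m)$. By fact 2, the probability of a bad subgraph with parameters $v,t$ satisfies

$$p_n(v,t)\le\|c\|_2^2\,1000^t\big(300\,t\,\vartheta(t/m)/k\big)^k.$$

This tends to zero for fixed $v,t$. If $t\le4v$, then $t/k\le4J$ and $t/m\le500\delta_0$. For small $\delta_0$ the bound is then at most $\|c\|_2^22^{-v}$.

If $t>4v$, use fact 3 instead. At least $t/4$ cells of $W$ on one axis are empty, and at least $n/2$ observations are not assigned to $\mathcal U$. Hence

$$p_n(v,t)\le\|c\|_2^2\,1000^t\,2^te^{-100t/8}\le\|c\|_2^2\,2^{-t}.$$

By dominated convergence, $\sum_{v,t}p_n(v,t)\to0$.

*The quadratic form.* Put $\delta=5^{-D}\delta_0$, and let $x$ have at most $\delta n$ nonzero entries. Let $\Gamma$ be the graph induced on the $D$-neighbourhood of its support. Whp the edge bound above holds for every subgraph of every such $\Gamma$.

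By Hall's theorem, we can assign $J$ copies of each edge to its endpoints so that no vertex receives more than $J+1$ copies. By König's edge colouring theorem, this assignment splits into $J+1$ matchings of edges to endpoints. These define spanning subgraphs $\Gamma_0,\dots,\Gamma_J$. Every edge of $\Gamma$ is missing from exactly one of them, and every component of each $\Gamma_k$ has at most one cycle.

Attach trees to a component of $\Gamma_k$ until each vertex has one incoming and one outgoing edge of each label. The result is the graph of an action of $\mathbb F$ with trivial or cyclic stabilizers. These are amenable, so the corresponding representation is weakly contained in the regular one (Bekka, de la Harpe and Valette 2008, Appendices F and G). In it, $f$ has norm at most $\beta$.

A reduced path which enters an attached tree never returns. Hence

$$\frac1n\sum_wf(w)\sum_i\bar x_ix_{i\cdot w}\,1(\text{the path from }i\text{ along }w\text{ lies in }\Gamma_k)\le\beta\|x\|_2^2.$$

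Each relevant path lies in all but at most $D$ of the $\Gamma_k$. Averaging over $k$ gives

$$\langle x,\hat\Pi_n(f)x\rangle\le\Big(\beta+\frac D{J+1}\Big)\|x\|_2^2.$$

Take $J\ge D/\epsilon$. ∎

## Appendix D. Proof of Lemma 3.1

Here $|\cdot|$ is the Euclidean norm. Cut $[0,1]$ into $m=\lfloor nL^{-100}\rfloor$ equal bins. Let $u_i\in\mathbb R^m$ be $\sqrt{m/n}$ times the centred indicator vector of the bin of $U_i$. Define $v_i$ similarly from $V_i$. Then $|u_i|^2\le m/n$ and $Eu_iu_i^T\le I/n$.

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $Z_i$ be independent centred $m\times m$ matrices with $\|Z_i\|\le b$, and suppose $\|\sum EZ_iZ_i^T\|$ and $\|\sum EZ_i^TZ_i\|$ are at most $\sigma^2$. Then

$$P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$

We apply it $O(n)$ times, with $t=L^{-45}$ and $b,\sigma^2\le2L^{-100}$. The total failure probability is smaller than any power of $n$. With the same proviso, all bin counts are within a factor $1\pm L^{-45}$ of $n/m$.

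Let $x$ be in the range of $P_X$, with $|x|=1$. The sum of its squared successive differences in the $X$ order is at most $(\pi k_0/n)^2$. So averaging $x$ over bins changes it by $O(k_0/m)=O(L^{-50})$. Since $\sum x_i=0$ and the bin counts are nearly equal, $x$ is within $O(L^{-45})$ of a vector $(u_i^Ty)_{i\le n}$ with $|y|\le1+O(L^{-45})$. The same holds for $P_Y$ and the $v_i$.

By the definition of $R$, $\|E\sum u_iv_i^T\|\le R$. Bernstein's inequality gives $\|\sum u_iv_i^T\|\le R+L^{-45}$. This proves the first assertion.

Now assume independence, and label the observations by their $Y$ ranks. The $u_i$ are still i.i.d. The $(i,j)$ entry of $P_{Y,k}$ is

$$n^{-1}\{d(i-j)+d(i+j-1)\},\qquad d(h)=\sum_{l=1}^k\cos(\pi lh/n).$$

We have $d(0)=k$, and $|d(h)|\le1/|\sin(\pi h/2n)|$ for $0<|h|<2n$. So $P_{Y,k}-k/n$ is a combination of the matrices $1(i-j=h)$, $h\ne0$, and $1(i+j-1=h)$. The absolute values of the coefficients sum to $O(L)$.

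Apart from at most one diagonal entry, the nonzero positions of each such matrix $\mathsf J$ form two sets of disjoint pairs. Over either set, $\sum u_iu_j^T$ is a sum of independent centred matrices. It therefore has norm at most $L^{-45}$. A diagonal entry contributes at most $m/n$.

Since $\|\mathsf J\|\le1$, the approximation above gives $\|P_X\mathsf JP_X\|=O(L^{-45})$. Summing, $\|P_X(P_{Y,k}-k/n)P_X\|=O(L^{-44})$ for all $k$. The last assertion follows by exchanging $X$ and $Y$. ∎

## References

Azadkia, M. and Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.

Bekka, B., de la Harpe, P. and Valette, A. (2008). *Kazhdan's Property (T)*. Cambridge University Press.

Bickel, P. J. (2022). Measures of independence and functional dependence. arXiv:2206.13663.

Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190.

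Bordenave, C., Lelarge, M. and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.* 46.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80.

Cao, S. and Bickel, P. J. (2020). Correlations with tailored extremal properties. arXiv:2008.10177.

Cartwright, D. I. (1988). Some examples of random walks on free products of discrete groups. *Ann. Mat. Pura Appl.* 151.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116.

Chen, C.-F., Garza-Vargas, J., Tropp, J. A. and van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Dauxois, J. and Nkiet, G. M. (1998). Nonlinear canonical analysis and independence tests. *Ann. Statist.* 26.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57.

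Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.

Fukumizu, K., Bach, F. R. and Gretton, A. (2007). Statistical consistency of kernel canonical correlation analysis. *J. Mach. Learn. Res.* 8.

Lee, J. O. and Schnelli, K. (2016). Extremal eigenvalues and eigenvectors of deformed Wigner matrices. *Probab. Theory Related Fields* 164.

Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika* 110.

Ngou, M. H., Li, Y., Lin, Z. and Cai, Z. (2026). BRACE: blockwise rank aggregation for correlation estimation. arXiv:2609.28269.

Nica, A. (1994). On the number of cycles of given length of a free word in several random permutations. *Random Structures Algorithms* 5.

Pytlik, T. and Szwarc, R. (1986). An analytic family of uniformly bounded representations of free groups. *Acta Math.* 157.

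Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* 10.

Shi, H., Drton, M. and Han, F. (2022). On the power of Chatterjee's rank correlation. *Biometrika* 109.

*Strong convergence of the degree regular block model by the polynomial method* (2026). Preprint, arXiv:2612.17118.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Zygmund, A. (2002). *Trigonometric Series*, 3rd ed. Cambridge University Press.
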